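\documentclass[11pt]{article}

\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\qb}{\bar{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Sharp lower bounds on the cost of summarising thinned packet flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers commonly retain each packet with a small probability $q$, and then reduce what remains of a flow to a packet count and a duration. Rahman, Beranger, Roughan and Sisson fit inter-renewal models to these NetFlow summaries when the flow size law is supplied. They show that Natural Exponential Families lose nothing by aggregation when $q=1$. We determine the cost of aggregation when $q<1$, for flows which are finite renewal processes, taking the time stamps of the retained packets as the benchmark.

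For $q\le1/2$, and flow size probabilities within a given relative error (at most $50\%$) of a Zeta law with exponent $\kappa>2$, we find the order of the minimax risk for estimating the inter-renewal Laplace transform in the uniform norm. If the size law is known exactly, a fixed small error requires of order $q^{-2}$ flows, with or without aggregation. If it is known to within $50\%$ and $2<\kappa<3$, time stamps require $q^{-\kappa}$ flows but NetFlows require $q^{-3}$. One additional field per record removes this gap. We also prove that, for every $q\in(0,1)$, power-law flow sizes, and positive continuous densities $g$ with $xg(x)$ bounded, the NetFlow is a sufficient statistic only for families of Exponential densities.
\end{abstract}

\section{Introduction}

Traffic on a fast link is reduced twice before it is analysed. \emph{Packet thinning} keeps each packet independently with probability $q$, often about $10^{-3}$. \emph{Flow aggregation} then replaces the retained packets of each flow by a \emph{NetFlow}, whose packet-level content is a count and a duration. The object of interest here is the law $G$ of the times between consecutive packets of the original flow.

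\citet{Rahman20} derive the likelihood of thinned NetFlows and study its maximiser. Their work leaves three questions about how far such inference can go. Their sample size bound (Proposition~4.2) involves a Fisher information which is evaluated numerically, so its growth as $q\to0$ is undetermined. Their likelihood takes the flow size law as an input, and the cost of knowing this law only approximately is not assessed. Finally, they identify models for which aggregation is lossless (Lemma~5.2), but only without thinning.

In this article we address these questions by comparing the NetFlow with the \emph{trace}, which keeps every gap between retained packets. This separates the cost of aggregation from that of thinning. Suppose that $q\le1/2$, that the flow size probabilities are within relative error $\eta\le1/2$ of a Zeta law with exponent $\kappa>2$, and that error is measured by the uniform distance between Laplace transforms. Theorem~\ref{thm:main} gives the minimax risk of both records up to constants, uniformly in $q$, $\eta$ and the number of flows. It holds over all laws $G$, and also over any fixed Hellinger neighbourhood of a Gamma or Log-Normal law. Table~\ref{tab:rates} shows two cases. The simulations of \citet{Rahman20} use $\kappa\approx2.012$, for which aggregation costs almost a full factor of $1/q$ in the second case.

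\begin{table}[h]
\centering
\caption{\small Order of the number of original flows which is necessary and sufficient for a fixed small minimax risk, for $2<\kappa<3$, in the setting of Theorem~\ref{thm:main}.}
\label{tab:rates}
\begin{tabular}{@{}lcc@{}}\toprule
Record & Size law known & Size law known within $50\%$\\ \midrule
NetFlow & $q^{-2}$ & $q^{-3}$\\
Half trace (alternate time stamps) & $q^{-2}$ & $q^{-3}$\\
NetFlow with the first retained gap & $q^{-2}$ & $q^{-\kappa}$\\
Trace & $q^{-2}$ & $q^{-\kappa}$\\ \bottomrule
\end{tabular}
\end{table}

The central contribution is the lower bound $q^{-3}$. It is not explained by a shortage of flows with three retained packets, since these make up a fraction of order $q^{\kappa-1}$, far more than $q^3$. We construct two networks whose traces agree exactly on flows with at most two retained packets. We then show that summing as few as two consecutive gaps conceals almost all of the remaining difference.

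Our second contribution concerns exact inference. For any $q\in(0,1)$, power-law flow sizes, and positive continuous densities $g$ with $xg(x)$ bounded, Theorem~\ref{thm:exact} shows that the NetFlow is sufficient for the trace only when the inter-renewals are Exponential. Within this class, thinning reduces all the lossless families of \citet{Rahman20} to one, and creates no others.

Section~\ref{sec:related} reviews earlier work and fixes the model. Section~\ref{sec:lower} states the minimax theorem and the construction behind it, and Section~\ref{sec:upper} gives estimators which attain the bounds. Exact inference is treated in Section~\ref{sec:exact}, and limitations in Section~\ref{sec:discussion}. Proofs are collected in the Appendix.

\section{Related work}\label{sec:related}

\subsection{Existing results for thinned traffic}

Information bounds for thinned traffic have mostly concerned the flow size law. \citet{Hohn06} study its recovery by inversion, and \citet{Ribeiro06} and \citet{Tune11} compare sampling schemes through Fisher information. \citet{Murai12} show that the Cram\'er--Rao bound for power-law sizes diverges with the maximum size when $q<1/2$. It is therefore natural to treat the size law as uncertain.

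Besides \citet{Rahman20}, the closest work is \citet{Antunes11}. They derive the laws of the retained gaps and duration, and prove asymptotic Normality of a nonparametric estimator of $G$ from the trace, for fixed $q$. That estimator first estimates the size law, under conditions which exclude heavy tails. It builds on decompounding with a known count law \citep{Buchmann03,Bogsted10}, for which Laplace transform methods and minimax rates are given by \citet{denBoer14} and \citet{Belomestny24} respectively. We know of no published bound on the loss from aggregating a thinned flow, as a function of $q$.

\subsection{The traffic model}

As in the Bartlett--Lewis model \citep{Hohn03}, a flow has $N\ge1$ packets, with $\Pr(N=m)=p_m$. Its inter-renewals are independent of each other and of $N$, with law $G$ on $(0,\infty)$ and Laplace transform $\phi$. We call $(p,G)$ a \emph{network}. Thinning with known probability $q\in(0,1)$ leaves $R$ packets, separated by gaps $X_1,\dots,X_{R-1}$ with sum $D$. We set $D=0$ if $R\le1$.

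\begin{definition}[Flow records]
The \emph{trace} is $(R,X_1,\dots,X_{R-1})$ and the \emph{NetFlow} is $(R,D)$. The \emph{extended NetFlow} is $(R,D,X_1)$, with $X_1=0$ if $R\le1$. The \emph{half trace} equals the trace if $R\le2$. Otherwise it consists of $R$ and the sums of the gaps over consecutive blocks of two, the last block having three gaps when $R-1$ is odd.
\end{definition}

We observe one type of record for $n$ independent flows. Records with $R\le1$ are included, which only strengthens the lower bounds. Flow start times are omitted, as in the restricted likelihood of \citet{Rahman20}. Throughout, we write
\[
\qb=1-q,\qquad t=q/\qb,\qquad w_k=\sum_{m>k}(m-k)\,p_m\qb^{\,m},\qquad V(z)=\sum_{k\ge1}w_kz^k .
\]
A given set of $d+1$ packets out of $m$ is the retained set with probability $t^{d+1}\qb^{\,m}$. The number of such sets with index differences $k_1,\dots,k_d$ is $(m-\sum_ik_i)_+$. Hence, on the event $\{R=d+1\}$ with $d\ge1$, the gaps have the sub-probability law
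\begin{equation}\label{eq:law}
t^{d+1}\sum_{k_1,\dots,k_d\ge1}w_{k_1+\dots+k_d}\;G^{*k_1}\otimes\dots\otimes G^{*k_d};
\end{equation}
see also \citet[Theorem~3.2]{Antunes11}.

\subsection{Hellinger distance}\label{sec:hellinger}

For finite measures let $\Hel(P,Q)=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2$. We use the following standard facts. The square root of $\Hel$ is a metric, and $\Hel(P,Q)\le\int(\mathrm{d}Q-\mathrm{d}P)^2/\mathrm{d}P$ when $Q\ll P$. The quantity $\Hel$ does not increase under a measurable map. It is subadditive over sums and mixtures of measures, and over products of probability measures.

We also use Le Cam's two-point bound \citep[Section~2.4]{Tsybakov09}. If two parameter values are at distance $\Delta$ and their laws satisfy $n\Hel(P,Q)\le1/4$, then any estimator based on $n$ independent observations has mean squared error at least $\Delta^2/16$ at one of them.

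\section{A new lower bound}\label{sec:lower}

\subsection{The minimax risk}

\begin{definition}[Admissible density]
A density $g>0$ on $(0,\infty)$ is \emph{admissible} if $\int(g^{*j})^2/g<\infty$ for $j=2,3,4$, and $g^{*3}\le C_gg+g^{*4}/4$ for some constant $C_g$.
\end{definition}

Both packet models fitted by \citet{Rahman20} have this property.

\begin{lemma}\label{lem:admissible}
All Gamma and Log-Normal densities are admissible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:admissible}.
\end{proof}

Fix $\kappa>2$, a law $G_0$ with admissible density $g$ and Laplace transform $\phi_0$, and a radius $r_0>0$. Let $p^0_m=m^{-\kappa}/\zeta(\kappa)$, and define classes of size laws and inter-renewal laws by
\[
\mathcal{P}_\eta=\{p:\ |p_m-p^0_m|\le\eta\,p^0_m\text{ for all }m\},\qquad
\mathcal{G}=\{G:\ \Hel(G,G_0)\le r_0\}.
\]
The size law is known when $\eta=0$, and $\mathcal{G}$ contains all laws on $(0,\infty)$ when $r_0=2$. Writing $\|f\|=\sup_{s\ge0}|f(s)|$, the minimax risk of a record is
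\[
\mathcal{R}=\inf_{\hat\phi}\ \sup_{p\in\mathcal{P}_\eta,\ G\in\mathcal{G}}\E\|\hat\phi-\phi\|^2,
\]
where $\hat\phi$ ranges over all estimators based on $n$ such records. Finally, let
\[
L_q=\begin{cases}q^{\kappa-3},&2<\kappa<3,\\ \log(1/q),&\kappa=3,\\ 1,&\kappa>3.\end{cases}
\]
This is the order of the truncated second moment $\sum_{m\le1/q}m^2p^0_m$.

\begin{theorem}[Cost of aggregation]\label{thm:main}
Let $\kappa>2$ and let $g$ be admissible. For all $n\ge1$, $q\in(0,1/2]$ and $\eta\in[0,1/2]$, the NetFlow and the half trace each have
\begin{equation}\label{eq:rateflow}
\mathcal{R}\asymp\min\left\{1,\ \frac1{nq^2}+\min\Big(\eta^2,\frac1{nq^3}\Big)\right\},
\end{equation}
while the extended NetFlow and the trace each have
\begin{equation}\label{eq:ratetrace}
\mathcal{R}\asymp\min\left\{1,\ \frac1{nq^2}+\min\Big(\eta^2,\frac1{nq^3L_q}\Big)\right\}.
\end{equation}
The implied constants depend only on $\kappa$, $g$ and $r_0$.
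\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Aggregation therefore inflates the risk by a factor of order at most $L_q$. This order is reached when $\eta=1/2$ and $n\ge q^{-3}$. It is unbounded as $q\to0$ exactly when the flow size has infinite variance. For $2<\kappa<3$, $\eta=1/2$ and $q^{-\kappa}\ll n\ll q^{-3}$, the risk of the extended NetFlow tends to zero, while that of the NetFlow stays bounded away from zero.

\subsection{Two nearly indistinguishable networks}

By \eqref{eq:law}, flows with $R=2$ reveal only the composition $V\circ\phi$. A map inserted between $V$ and $\phi$ can thus be attributed either to the sizes or to the inter-renewals. We insert
\begin{equation}\label{eq:b}
b(z)=z+\eps z^2(1-z)(1-\qb z).
\end{equation}
The fixed point at $1$ preserves the mass of $G$. The fixed point at $1/\qb$ preserves $\Pr(R\ge2)$ and the power-law tail of the sizes. The condition $b'(0)=1$ then preserves $\Pr(R=0)$ and $\Pr(R=1)$. The function $\phi_\eps=b\circ\phi_0$ is the Laplace transform of
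\[
g_\eps=g+\eps\big\{g^{*2}-(1+\qb)g^{*3}+\qb g^{*4}\big\}.
\]

\begin{proposition}\label{prop:pair}
Let $\kappa>2$ and let $g$ be admissible. There are $\eps_0,C>0$, depending only on $\kappa$ and $g$, such that the following hold for all $q\in(0,1/2]$ and $\eps\in[0,\eps_0]$.
\begin{enumerate}
\item[(i)] $g_\eps$ is the density of a law $G_\eps$, with $\Hel(G_0,G_\eps)\le C\eps^2$ and $\|\phi_\eps-\phi_0\|\ge\eps/16$.
\item[(ii)] There is a size law $p^\eps$ with $|p^\eps_m-p^0_m|\le C\eps(m^{-1}+q)p^0_m$ for all $m$, such that the trace laws of $(p^0,G_\eps)$ and $(p^\eps,G_0)$ coincide on $\{R\le2\}$.
\item[(iii)] For these two networks, the trace laws satisfy $\Hel\le C\eps^2q^3L_q$ and the half trace laws satisfy $\Hel\le C\eps^2q^3$.
\item[(iv)] The trace laws of $(p^0,G_\eps)$ and $(p^0,G_0)$ satisfy $\Hel\le C\eps^2q^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pair}.
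\end{proof}

Informally, the shape of $G$ is visible in pairs of retained packets which were close together in the original flow. In a long flow such a pair appears in the trace as one unusually short gap. Once it is added to a neighbouring gap, which spans about $1/q$ inter-renewals, it can hardly be detected.

\begin{example}[A two-parameter model]\label{ex:param}
The lower bounds do not rely on $\mathcal{G}$ being infinite-dimensional. Every $g_\eps$ belongs to the fixed family
\[
g+\theta_1(g^{*2}-g^{*3})+\theta_2(g^{*4}-g^{*3}),\qquad 0\le\theta_1\le\eps_0,\quad \theta_1/2\le\theta_2\le\theta_1 .
\]
The uniform distance between Laplace transforms is equivalent here to the Euclidean distance in $\theta$, because $z^2(1-z)$ and $z^3(1-z)$ are linearly independent. Projecting an estimator of $\phi$ onto the family at most doubles its error. Hence \eqref{eq:rateflow} and \eqref{eq:ratetrace} also give the minimax mean squared error for $\theta$.
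\end{example}

\section{Attainment of the bound}\label{sec:upper}

Three explicit estimators show that the lower bounds cannot be raised. Define
\[
F_j(s)=\E[e^{-sD};R=j]\quad(j=2,3),\qquad J(s)=\E[e^{-sX_1};R=3],
\]
and let $\hat F_j$ and $\hat J$ be the corresponding averages over the $n$ flows. From \eqref{eq:law},
\begin{equation}\label{eq:identities}
F_2=t^2V(\phi),\qquad F_3=t^3\{\phi V'(\phi)-V(\phi)\},\qquad (1-\phi)J=t^3\{\phi V(1)-V(\phi)\}.
\end{equation}
Let $V_0$ be the function $V$ of $p^0$. Inverting the first identity with $V_0$ in place of $V$ gives the usual decompounding estimator $\hat\phi_1$. Eliminating $V$ by means of the second or third identity gives $\hat\phi_2$ or $\hat\phi_3$:
\begin{gather*}
\hat\phi_1(s)=V_0^{-1}\big(\min\{\hat F_2(s)/t^2,V_0(1)\}\big),\\
\hat\phi_2(s)=\exp\int_0^s\frac{\hat F_2'(u)}{\hat F_2(u)+\hat F_3(u)/t}\dd u,\qquad
\hat\phi_3(s)=\frac{\hat F_2(s)+\hat J(s)/t}{\hat F_2(0)+\hat J(s)/t},
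\end{gather*}
with $0/0=0$. The first two use NetFlows, and the third uses extended NetFlows.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that, for all $n\ge1$, $q\in(0,1)$, and all networks with $p_1<1$,
\[
\E\|\hat\phi_2-\phi\|^2\le\frac{C}{nq\,t^2w_1},\qquad
\E\|\hat\phi_3-\phi\|^2\le\frac{C}{nq\,\Pr(R=2)}.
\]
If $p\in\mathcal{P}_\eta$ with $\eta\le1/2$, then also $\E\|\hat\phi_1-\phi\|^2\le2\eta^2+C/(nt^2w_1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Exact inference under thinning}\label{sec:exact}

With a known size law, Theorem~\ref{thm:main} says that aggregation costs at most a constant factor. We now ask when it costs nothing, in the sense that $(R,D)$ is a sufficient statistic for the trace. For $q=1$ this holds in every Natural Exponential Family \citep[Lemma~5.2]{Rahman20}.

\begin{theorem}[Lossless families]\label{thm:exact}
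Let $q\in(0,1)$, and fix a size law with $p_m\sim C_pm^\gamma\rho^m$ as $m\to\infty$, where $C_p>0$, $\rho\in(0,1]$ and $\gamma\ne0$. Consider a family of at least two inter-renewal densities $g$, each positive and continuous on $(0,\infty)$ with $xg(x)$ bounded. The NetFlow is sufficient for the trace in this family if and only if every member is an Exponential density.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The theorem covers all Zeta size laws, and all shifted Negative Binomial laws other than the Geometric. For these sizes, the Gamma family with known shape $\alpha\ne1$ is lossless at $q=1$ and at no $q\in(0,1)$. The condition $\gamma\ne0$ cannot be dropped.

\begin{example}[Geometric sizes]
Let $p_m=(1-\rho)\rho^{m-1}$ with $0<\rho<1$, and put $a=\rho\qb$. Then $w_k$ is proportional to $a^k$, so the density of \eqref{eq:law} is proportional to $\prod_iu(x_i)$, where $u=\sum_{k\ge1}a^kg^{*k}$. Let $g$ be any Gamma density, take $\theta>0$ small enough that $a\phi(-\theta)<1$, and choose $A\in(0,1)$ with $A\int e^{\theta x}u(x)\dd x=\int u$. Then
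\[
\phi^\circ(s)=\frac{A\phi(s-\theta)}{1-(1-A)a\phi(s-\theta)}
\]
is the Laplace transform of a probability density, as a geometric expansion shows. Its function $u^\circ$ equals $Ae^{\theta x}u$. The likelihood ratio of the two traces is $A^{R-1}e^{\theta D}$ on $\{R\ge1\}$, so the NetFlow is sufficient for this pair.
\end{example}

\section{Discussion}\label{sec:discussion}

For Zeta-like flow sizes with finite mean and infinite variance, the cost of aggregation depends on what is known about the sizes. With exact knowledge, NetFlows already achieve the optimal order of risk $1/(nq^2)$, once $n\ge q^{-2}$. With a relative uncertainty $\eta$, the risk of every NetFlow method remains at least of order $\eta^2$ until about $\eta^{-2}q^{-3}$ flows have passed. This applies to likelihood methods however the size law is estimated from the same records. Storing the time stamp of the second retained packet reduces that volume to $\eta^{-2}q^{-\kappa}$, and no further time stamp improves its order.

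The results have some limitations. The constants in Theorem~\ref{thm:main} are not evaluated and depend on $\kappa$, so the theorem gives scaling laws and not numerical efficiencies. Its lower bounds transfer to the Kolmogorov and total variation distances, which dominate our loss, but the nonparametric upper bounds are proved only for Laplace transforms. The lower bounds hold in the parametric model of Example~\ref{ex:param}, but are not claimed for every parametric model, such as the Gamma family itself. Finally, the records considered here contain no protocol fields such as sequence numbers.

\begin{thebibliography}{99}\small

\bibitem[Antunes and Pipiras(2011)]{Antunes11}
N.~Antunes and V.~Pipiras. Probabilistic sampling of finite renewal processes. \emph{Bernoulli}, 17(4):1285--1326, 2011.

\bibitem[Belomestny et~al.(2024)]{Belomestny24}
D.~Belomestny, E.~Morozova, and V.~Panov. Decompounding under general mixing distributions. arXiv:2405.05419, 2024.

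\bibitem[B{\o}gsted and Pitts(2010)]{Bogsted10}
M.~B{\o}gsted and S.~M. Pitts. Decompounding random sums: a nonparametric approach. \emph{Annals of the Institute of Statistical Mathematics}, 62:855--872, 2010.

\bibitem[Buchmann and Gr\"ubel(2003)]{Buchmann03}
B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Annals of Statistics}, 31:1054--1074, 2003.

\bibitem[den Boer and Mandjes(2014)]{denBoer14}
A.~V. den Boer and M.~Mandjes. Convergence rates of Laplace-transform based estimators. arXiv:1409.7187, 2014.

\bibitem[Feldmann and Whitt(1998)]{Feldmann98}
A.~Feldmann and W.~Whitt. Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. \emph{Performance Evaluation}, 31:245--279, 1998.

\bibitem[Gill and Johansen(1990)]{Gill90}
R.~D. Gill and S.~Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics}, 18:1501--1555, 1990.

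\bibitem[Hohn and Veitch(2006)]{Hohn06}
N.~Hohn and D.~Veitch. Inverting sampled traffic. \emph{IEEE/ACM Transactions on Networking}, 14:68--80, 2006.

\bibitem[Hohn et~al.(2003)]{Hohn03}
N.~Hohn, D.~Veitch, and P.~Abry. Cluster processes: a natural language for network traffic. \emph{IEEE Transactions on Signal Processing}, 51:2229--2244, 2003.

\bibitem[Murai et~al.(2012)]{Murai12}
F.~Murai, B.~Ribeiro, D.~Towsley, and P.~Wang. On set size distribution estimation and the characterization of large networks via sampling. arXiv:1209.0736, 2012.

\bibitem[Rahman et~al.(2020)]{Rahman20}
P.~A. Rahman, B.~Beranger, M.~Roughan, and S.~A. Sisson. Likelihood-based inference for modelling packet transit from thinned flow summaries. arXiv:2008.13424, 2020.

\bibitem[Ribeiro et~al.(2006)]{Ribeiro06}
B.~Ribeiro, D.~Towsley, T.~Ye, and J.~Bolot. Fisher information of sampled packets: an application to flow size estimation. In \emph{Proceedings of the ACM Internet Measurement Conference}, 2006.

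\bibitem[Tsybakov(2009)]{Tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Tune and Veitch(2011)]{Tune11}
P.~Tune and D.~Veitch. Fisher information in flow size distribution estimation. \emph{IEEE Transactions on Information Theory}, 57(10):7011--7035, 2011.

\bibitem[van der Vaart and Wellner(1996)]{vdVW96}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:admissible}}\label{app:admissible}

For a Gamma density with shape $\alpha$, the ratio $g^{*j}/g$ is a constant multiple of $x^{(j-1)\alpha}$. Both conditions follow, since $g$ has all moments and $x^{2\alpha}=o(x^{3\alpha})$ as $x\to\infty$.

For a Log-Normal density it suffices to prove $g^{*2}\le Cg$, because then $g^{*j}\le C^{j-1}g$. We have
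\[
\frac{g^{*2}(x)}{g(x)}=2\int_0^{x/2}g(y)\,\frac{g(x-y)}{g(x)}\dd y .
\]
The ratio in the integrand is at most one when $x$ is below the mode, and is bounded when $x$ lies in a compact subset of $(0,\infty)$. For $x\ge e$, we have $-(\log g)'\le C(\log x)/x$ on $[x/2,x]$. The ratio is then at most $\exp\{Cy(\log x)/x\}\le\max(y,e)^C$, since $(\log x)/x$ decreases on $[e,\infty)$. This bound is integrable against $g$. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Constants $C$ and $O(\cdot)$ terms depend only on $\kappa$ and $g$. The value of $\eps_0$ is reduced finitely many times.

\paragraph{Part (i).} The function $g_\eps$ integrates to one. As $\qb\ge1/2$, admissibility gives $(1+\qb)g^{*3}\le2C_gg+\qb g^{*4}$, so $g_\eps\ge(1-2C_g\eps)g\ge0$. It also gives $\int(g_\eps-g)^2/g\le C\eps^2$. At the point $s$ where $\phi_0(s)=1/2$, we have $\phi_\eps(s)-\phi_0(s)\ge\eps/16$.

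\paragraph{Reduction to Geometric sizes.} We write the heavy-tailed law as a mixture of memoryless laws, a familiar device in traffic modelling \citep{Feldmann98}. For $\rho\in(0,1)$ put
\[
\delta=1-\rho,\qquad a=\rho\qb,\qquad c=1-a,\qquad\text{so that}\quad\max(\delta,q)\le c\le\delta+q .
\]
The Gamma integral gives $p^0_m=\int\delta\rho^{m-1}\pi(\mathrm{d}\rho)$, where $\pi$ is the probability measure on $(0,1)$ with density $(\log1/\rho)^{\kappa-1}/\{\delta\,\Gamma(\kappa)\zeta(\kappa)\}$. This density is at most $C\delta^{\kappa-2}$ for $\rho\ge1/2$. Since $\kappa>2$ and $c\ge\max(\delta,q)$,
\begin{equation}\label{eq:integrals}
\int\frac{\pi(\mathrm{d}\rho)}{\delta}\le\int\frac{\log(e/c)}{\delta}\,\pi(\mathrm{d}\rho)\le C,\qquad
\int\frac{\pi(\mathrm{d}\rho)}{c\delta}\le CL_q .
\end{equation}

The Geometric law $\delta\rho^{m-1}$ has weights $w_k=\delta\qb c^{-2}a^k$. By \eqref{eq:law}, given $\rho$ and $R$, the gaps are therefore independent with common law
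\[
H=\frac ca\sum_{k\ge1}a^kG^{*k},
\]
as observed by \citet[Section~3.2.1]{Antunes11}. Also $\Pr(R=d+1\mid\rho)=q\delta c^{-2}h^d$ for $d\ge1$, where $h=q\rho/c$ and $1-h=\delta/c$. Summing, and using $d\le2(d-1)$ for $d\ge2$, we obtain
\begin{equation}\label{eq:counts}
\sum_{d\ge1}d\,\Pr(R=d+1\mid\rho)\le\frac{q^2}{c\delta},\qquad
\sum_{d\ge2}d\,\Pr(R=d+1\mid\rho)\le\frac{2q^3}{c^2\delta}.
\end{equation}
Define coefficients $\beta_k=\beta_k(\rho)$ by the expansion at the origin
\begin{equation}\label{eq:beta}
\frac{ab(z)}{1-ab(z)}=\sum_{k\ge1}\beta_kz^k .
\end{equation}

\begin{lemma}\label{lem:coef}
If $\rho<1/2$, then $\beta_k=a^k+O(\eps(2\qb/3)^k)$. If $\rho\ge1/2$, then
\[
\beta_k=A(\qb\tilde\rho)^k+O(\eps8^{-k}),
\]
where $A=1+O(\eps c)$ and $\tilde\rho=\rho+O(\eps c\delta)$ are real and do not depend on $k$.
\end{lemma}

\begin{proof}
Let $\rho<1/2$. On the disc $|z|\le3/(2\qb)$, whose radius is at most $3$, we have $|az|\le3/4$ and $b(z)-z=O(\eps)$. So $(1-ab(z))^{-1}-(1-az)^{-1}$ is analytic and $O(\eps)$ there, and Cauchy's estimate applies.

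Let $\rho\ge1/2$, so that $a\ge1/4$. On $|z|=8$ we have $|1-az|\ge1$. By Rouch\'e's theorem, $1-ab$ has exactly one zero $\xi$ in $|z|<8$. It is simple, and real by symmetry. The difference $\Delta=\xi-1/a$ satisfies
\[
\Delta=-\eps\xi^2(1-\xi)(1-\qb\xi),\qquad|1-\xi|\le4c+|\Delta|,\qquad|1-\qb\xi|\le2\delta+|\Delta| .
\]
Using $|\xi|<8$ first gives $|\Delta|\le C\eps(2\delta+|\Delta|)$, so $|\Delta|\le\delta\le c$ for small $\eps_0$. Substituting back gives $\Delta=O(\eps c\delta)$. Each term of $b'(\xi)-1$ contains a factor $1-\xi$ or $1-\qb\xi$, so $b'(\xi)=1+O(\eps c)$. By the residue theorem,
\[
\beta_k=\frac{\xi^{-k}}{a\xi b'(\xi)}+\frac1{2\pi i}\oint_{|z|=8}\frac{z^{-k-1}}{1-ab(z)}\dd z .
\]
The integral vanishes when $\eps=0$, and $(1-ab(z))^{-1}-(1-az)^{-1}=O(\eps)$ on the circle. So the second term is $O(\eps8^{-k})$. Take $A=1/\{a\xi b'(\xi)\}$ and $\tilde\rho=1/(\qb\xi)$.
\end{proof}

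For small $\eps_0$ we have $0<\tilde\rho\le1-3\delta/4$. In both cases of the lemma it follows that
\begin{equation}\label{eq:betabound}
|\beta_k|\le C\qb^{\,k}e^{-\delta k/3}.
\end{equation}
Thus \eqref{eq:beta} holds, with absolute convergence, for $|z|\le1/\qb$.

\paragraph{Part (ii).} Define
\[
w^\eps_k=\int\delta\qb c^{-2}\beta_k\,\pi(\mathrm{d}\rho),\qquad
p^\eps_m=\qb^{\,-m}\big(w^\eps_{m-1}-2w^\eps_m+w^\eps_{m+1}\big)\quad(m\ge2),
\]
and $p^\eps_1=1-\sum_{m\ge2}p^\eps_m$. If $\beta_k$ is replaced by $a^k$, the integrand of $p^\eps_m$ becomes $\delta\rho^{m-1}$. By Lemma~\ref{lem:coef}, the actual integrand is $\delta\rho^{m-1}+O(\eps(2/3)^m)$ for $\rho<1/2$. For $\rho\ge1/2$ it is
\[
\delta A\Big(\frac{1-\qb\tilde\rho}{c}\Big)^2\tilde\rho^{\,m-1}+O(\eps\delta^{-1}4^{-m}).
\]
Here $A\{(1-\qb\tilde\rho)/c\}^2=1+O(\eps c)$, and the mean value theorem gives
\[
|\tilde\rho^{\,m-1}-\rho^{m-1}|\le C\eps c\,m\delta\,e^{-3m\delta/4}\le C\eps c\,e^{-m\delta/2}.
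\]
Using $c\le\delta+q$ and \eqref{eq:integrals}, we find for $m\ge2$ that
\[
|p^\eps_m-p^0_m|\le C\eps\Big\{(2/3)^m+\int_0^{1/2}(\delta+q)\delta^{\kappa-1}e^{-m\delta/2}\dd\delta\Big\}\le C\eps(m^{-1}+q)p^0_m .
\]
Summing over $m\ge2$ gives $|p^\eps_1-p^0_1|\le C\eps$, which is the bound for $m=1$. Hence $p^\eps$ is a probability mass function for small $\eps_0$. Its weights are $w^\eps_k$, because $\sum_{m>k}(m-k)(w^\eps_{m-1}-2w^\eps_m+w^\eps_{m+1})=w^\eps_k$ for a geometrically decaying sequence.

By \eqref{eq:betabound} and $c\ge q$, we may interchange sum and integral to get
\[
\sum_{k\ge1}w^\eps_kz^k=\int\delta\qb c^{-2}\frac{ab(z)}{1-ab(z)}\,\pi(\mathrm{d}\rho)=V_0(b(z))
\]
whenever $z$ and $b(z)$ both lie in $[0,1/\qb]$. Taking $z=\phi_0(s)$ in this identity shows, by \eqref{eq:law}, that the two trace laws coincide on $\{R=2\}$. For any size law,
\[
\Pr(R\ge2)=\sum_{k,d\ge1}t^{d+1}\binom{k-1}{d-1}w_k=t^2\qb\,V(1/\qb),\qquad
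\frac{\Pr(R=1)}t-\Pr(R=0)=w_1 .
\]
The first quantity is the same for $p^\eps$ and $p^0$, since $b(1/\qb)=1/\qb$. So is the second, since $\beta_1=a$. Together they determine $\Pr(R=0)$ and $\Pr(R=1)$. This proves (ii).

\paragraph{Sums of gaps.} Let $H_0$ and $H_\eps$ be the law $H$ for $G=G_0$ and $G=G_\eps$. The next lemma is the source of the gap between the records: summing two gaps gains almost a full factor of $c$.

\begin{lemma}\label{lem:blocks}
For all $\rho\in(0,1)$,
\[
\Hel(H_0,H_\eps)\le C\eps^2c,\qquad \Hel(H_0^{*j},H_\eps^{*j})\le C\eps^2c^2\log(e/c)\quad(j=2,3).
\]
\end{lemma}

\begin{proof}
If $\rho<1/2$, then $c>1/2$. Subadditivity and part (i) give, for $j\le3$,
\[
\Hel(H_0^{*j},H_\eps^{*j})\le j\sum_{k\ge1}ca^{k-1}k\,\Hel(G_0,G_\eps)\le C\eps^2,
\]
which suffices.

Let $\rho\ge1/2$ and $\alpha_k=a^k$. Comparing Laplace transforms in \eqref{eq:beta} shows that $H_\eps=(c/a)\sum_k\beta_kG_0^{*k}$. Thus $H_0^{*j}$ and $H_\eps^{*j}$ are combinations of the $G_0^{*k}$, $k\ge j$, with coefficients $(c/a)^j\alpha^{*j}_k$ and $(c/a)^j\beta^{*j}_k$, where $*$ also denotes convolution of sequences. For real numbers $e_k$ of either sign, the Cauchy--Schwarz inequality gives
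\[
\Big(\sum_{k\ge j}e_kg^{*k}\Big)^2\le\Big(\sum_{k\ge j}\alpha^{*j}_kg^{*k}\Big)\Big(\sum_{k\ge j}\frac{e_k^2}{\alpha^{*j}_k}\,g^{*k}\Big).
\]
Dividing by the first factor and integrating, and recalling that $a\ge1/4$, we obtain
\begin{equation}\label{eq:chi}
\Hel(H_0^{*j},H_\eps^{*j})\le(4c)^j\sum_{k\ge j}\frac{(\beta^{*j}_k-\alpha^{*j}_k)^2}{\alpha^{*j}_k},\qquad
\alpha^{*j}_k=\binom{k-1}{j-1}a^k .
\end{equation}

By Lemma~\ref{lem:coef}, $A(\qb\tilde\rho)^k=a^k\exp\{O(\eps c(1+ck))\}$. For small $\eps_0$, this differs from $a^k$ by at most
\[
C\eps c(1+ck)e^{ck/8}a^k\le C\eps c\,e^{ck/4}a^k\le C\eps c\,a^{3k/4},
\]
since $a\le e^{-c}$. As $8^{-k}\le2^{-k}a^k$, we conclude that
\begin{equation}\label{eq:diff}
|\beta_k-\alpha_k|\le C\eps(2^{-k}+c)\,a^{3k/4},\qquad \alpha_k+|\beta_k|\le Ca^{3k/4}.
\end{equation}
For $j=1$, \eqref{eq:chi} is then at most $C\eps^2c\sum_k(2^{-k}+c)^2e^{-ck/2}\le C\eps^2c$.

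For $j=2,3$, write $\beta^{*j}-\alpha^{*j}=(\beta-\alpha)*\sum_{i=0}^{j-1}\beta^{*i}*\alpha^{*(j-1-i)}$. By \eqref{eq:diff}, the $l$-th term of the second factor is $O(l^{j-2}a^{3l/4})$. Hence
\[
|\beta^{*j}_k-\alpha^{*j}_k|\le C\eps\,k^{j-2}a^{3k/4}\sum_{i=1}^k(2^{-i}+c)\le C\eps\,k^{j-2}(1+ck)\,a^{3k/4}.
\]
Since $\binom{k-1}{j-1}\ge k^{j-1}/C$ for $k\ge j$, \eqref{eq:chi} is at most
\[
C\eps^2c^j\sum_{k\ge1}k^{j-3}(1+ck)^2e^{-ck/2}.
\]
The sum is $O(\log(e/c))$ for $j=2$, and $O(1/c)$ for $j=3$.
\end{proof}

\paragraph{Part (iv).} The pair $(\rho,R)$ has the same law under $(p^0,G_\eps)$ and $(p^0,G_0)$. Given $\rho$ and $R=d+1$, the trace consists of $d$ independent gaps. By subadditivity, Lemma~\ref{lem:blocks}, \eqref{eq:counts} and \eqref{eq:integrals},
\[
\Hel\le C\eps^2\int c\,\frac{q^2}{c\delta}\,\pi(\mathrm{d}\rho)\le C\eps^2q^2 .
\]

\paragraph{Part (iii).} By (ii), we may restrict all laws to $\{R\ge3\}$. We compare each of the two networks with $(p^0,G_0)$ on this event.

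First consider $(p^0,G_\eps)$. For the trace, the argument of part (iv), with the second bound in \eqref{eq:counts}, gives
\[
\Hel\le C\eps^2\int c\,\frac{q^3}{c^2\delta}\,\pi(\mathrm{d}\rho)\le C\eps^2q^3L_q .
\]
Given $\rho$ and $R=d+1\ge3$, the half trace consists of at most $d$ independent sums of two or three gaps. So for the half trace,
\[
\Hel\le C\eps^2\int c^2\log(e/c)\,\frac{q^3}{c^2\delta}\,\pi(\mathrm{d}\rho)\le C\eps^2q^3 .
\]

Now consider $(p^\eps,G_0)$. Given $N$, its trace has the same law as that of $(p^0,G_0)$, and $\Pr(R\ge3\mid N=m)\le\min\{1,(mq)^3\}$. For either record, (ii) therefore gives
\[
\Hel\le C\eps^2\sum_mp^0_m(m^{-1}+q)^2\min\{1,(mq)^3\}\le4C\eps^2q^3\sum_mmp^0_m .
\]
The last inequality follows by treating $mq\le1$ and $mq>1$ separately, and the last sum is finite. The triangle inequality for $\Hel^{1/2}$ completes the proof, since $L_q\ge\log2$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

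Each of $F_2$, $F_3$ and $J$ has the form $F(s)=\E[e^{-sZ};Z<\infty]$, where $Z\in(0,\infty]$ is a function of the record. Let $\hat F$ be the empirical version based on $Z_1,\dots,Z_n$.

\begin{lemma}\label{lem:max}
Let $\omega$ be positive, bounded and nondecreasing on $(0,\infty)$. Put $M(\omega,F)=\sup_I|\int_I\omega\dd(\hat F-F)|$, the supremum being over intervals $I\subset(0,\infty)$. Then
\[
\E M(\omega,F)^2\le\frac{64}n\int\omega^2\,|\mathrm{d}F| .
\]
Moreover, $|\int_Ir\omega\dd(\hat F-F)|\le M(\omega,F)$ for every monotone $r:I\to[0,1]$, and $\omega(s)|\hat F(s)-F(s)|\le M(\omega,F)$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $Y_i=E_i/Z_i$, with $E_i$ independent standard Exponential variables, and set $\omega(0)=0$. The conditional mean of $n^{-1}\sum_i\omega(Y_i)1_{\{Y_i\in I\}}$ given the $Z_i$ is $-\int_I\omega\dd\hat F$, and its mean is $-\int_I\omega\dd F$. Jensen's inequality and symmetrisation \citep[Lemma~2.3.1]{vdVW96} give
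\[
\E M(\omega,F)^2\le\frac4{n^2}\,\E\sup_I\Big(\sum_i\sigma_i\omega(Y_i)1_{\{Y_i\in I\}}\Big)^2,
\]
where the $\sigma_i$ are independent random signs. Condition on the $Y_i$ and sort them. Each inner sum is a difference of two partial sums, so Doob's $L^2$ inequality bounds the conditional expectation by $16\sum_i\omega(Y_i)^2$. This proves the first claim.

The second follows from $r=\int_0^11_{\{r>y\}}\dd y$, since each set $\{r>y\}$ is an interval. For the third, take $I=(s,\infty)$ and $r=\omega(s)/\omega$.
\end{proof}

Below, integrals are evaluated by substituting $z=\phi(s)$. The functions $V(z)/z$ and $V'(z)$ are nondecreasing and at least $w_1>0$.

\paragraph{The estimator $\hat\phi_1$.} As $V_0$ is convex and $V_0(0)=0$, we have $|V_0(y)-V_0(z)|\ge|y-z|V_0(z)/z$ for $y\in[0,1]$ and $z\in(0,1]$. Also $|V-V_0|\le\eta V_0$ on $[0,1]$. With $\omega=\phi/F_2$, it follows that
\[
|\hat\phi_1-\phi|\le\frac{\phi\,|\hat F_2/t^2-V_0(\phi)|}{V_0(\phi)}\le\eta+\tfrac32M(\omega,F_2).
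\]
Lemma~\ref{lem:max} gives the claim, because integration by parts yields
\[
\int\omega^2|\mathrm{d}F_2|=t^{-2}\int_0^1\frac{z^2V'}{V^2}\dd z\le t^{-2}\int_0^1\frac{2z}V\dd z\le\frac2{t^2w_1}.
\]

\paragraph{The estimator $\hat\phi_2$.} Put $B=F_2+F_3/t$ and $\hat B=\hat F_2+\hat F_3/t$, and let $\lambda=-F_2'/B$ and $\hat\lambda=-\hat F_2'/\hat B\ge0$. By \eqref{eq:identities}, $B=t^2\phi V'(\phi)$ and $\lambda=-\phi'/\phi$. Fix $s$, and let $r(u)=\hat\phi_2(s)/\hat\phi_2(u)$ on $[0,s]$. This function is nondecreasing with values in $[0,1]$, and $r'=r\hat\lambda$. Let $\omega=\phi/B=1/\{t^2V'(\phi)\}$. Integrating the derivative of $\phi/\hat\phi_2$ gives the Duhamel identity of survival analysis \citep{Gill90},
\[
\phi(s)-\hat\phi_2(s)=\int_0^sr\phi\,(\hat\lambda-\lambda)\dd u=\int_0^sr'\omega\,(B-\hat B)\dd u-\int_0^sr\omega\dd(\hat F_2-F_2).
\]
Since $\int_0^sr'\le1$, Lemma~\ref{lem:max} gives $\|\hat\phi_2-\phi\|\le2M(\omega,F_2)+M(\omega,F_3)/t$. Finally,
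\[
\int\omega^2|\mathrm{d}F_2|=t^{-2}\int_0^1\frac{\mathrm{d}z}{V'}\le\frac1{t^2w_1},\qquad
\int\omega^2|\mathrm{d}F_3|=t^{-1}\int_0^1\frac{zV''}{(V')^2}\dd z\le\frac1{tw_1}.
\]
The claim follows because $1+1/t=1/q$.

\paragraph{The estimator $\hat\phi_3$.} Let $P_2=\Pr(R=2)=F_2(0)=t^2V(1)$. By Chebyshev's inequality, $\Pr(\hat F_2(0)<P_2/2)\le4/(nP_2)$, and the error is always at most one. By \eqref{eq:identities}, $F_2-\phi F_2(0)+(1-\phi)J/t=0$. So on the event $\hat F_2(0)\ge P_2/2$,
\[
|\hat\phi_3-\phi|=\frac{|\hat F_2-\phi\hat F_2(0)+(1-\phi)\hat J/t|}{\hat F_2(0)+\hat J/t}\le\frac2{P_2}\big\{2M(1,F_2)+M(1-\phi,J)/t\big\}.
\]
We have $\int|\mathrm{d}F_2|=P_2$. By \eqref{eq:law}, $J=t^3W(\phi)$ with $W(z)=\sum_{k\ge1}z^k\sum_{j>k}w_j$. The coefficients of $W$ are at most $V(1)$, so $(1-z)^2W'(z)\le V(1)$ and $\int(1-\phi)^2|\mathrm{d}J|\le tP_2$. Lemma~\ref{lem:max} now bounds the risk by $C(1+1/t)/(nP_2)=C/(nqP_2)$. \qed

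\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\iota=q^3$ for the NetFlow and half trace, and $\iota=q^3L_q$ for the other two records. The NetFlow is a function of every record, and every record is a function of the trace.

For the upper bounds, let $p\in\mathcal{P}_\eta$. Then $t^2w_1\ge q^2p_2\ge q^2p^0_2/2$. As $\qb^{1/q}\ge1/4$, we also have
\[
\Pr(R=2)\ge\frac{q^2}8\sum_{2\le m\le1/q}\binom m2p^0_m\ge\frac{q^2L_q}C .
\]
Choosing the best of the zero estimator and those in Proposition~\ref{prop:upper} gives
\[
\mathcal{R}\le C\min\Big\{1,\ \eta^2+\frac1{nq^2},\ \frac1{n\iota}\Big\},
\]
which implies the upper bounds in \eqref{eq:rateflow} and \eqref{eq:ratetrace}.

For the lower bounds, let $c_0>0$ be small, depending only on $\kappa$, $g$ and $r_0$. Compare $(p^0,G_\eps)$ with $(p^0,G_0)$ for $\eps^2=c_0\min\{1,1/(nq^2)\}$. Compare $(p^0,G_\eps)$ with $(p^\eps,G_0)$ for $\eps^2=c_0\min\{\eta^2,1/(n\iota)\}$. In each comparison, Proposition~\ref{prop:pair} shows that both networks lie in $\mathcal{P}_\eta\times\mathcal{G}$, that their records satisfy $n\Hel\le1/4$, and that their Laplace transforms are at least $\eps/16$ apart. The two-point bound of Section~\ref{sec:hellinger} gives $\mathcal{R}\ge\eps^2/4096$ for both values of $\eps$. Averaging these two bounds completes the proof. \qed

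\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Suppose that $g$ is Exponential. On $\{R\ge2\}$, condition on $N$, $R$, $D$, and the indices of the first and last retained packets. The original packets between these two are distributed as ordered independent Uniform points on an interval of length $D$. The retained interior packets are a uniformly chosen subset of size $R-2$, so they too are ordered independent Uniform points. The law of the trace given $(R,D)$ is thus free of the rate, which proves sufficiency.

Conversely, suppose that the NetFlow is sufficient, and let $g\ne g^\circ$ be members of the family. We show that $g$ is Exponential. Objects derived from $g^\circ$ carry the same superscript.

\paragraph{The density of the trace.} Let $a=\rho\qb<1$ and $v_k=w_ka^{-k}>0$. Dominated convergence in $w_k=\sum_{j\ge1}jp_{k+j}\qb^{\,k+j}$ gives $v_k\sim C'k^\gamma$ for some $C'>0$. For $k\ge2$, symmetry of the summands gives
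\[
xg^{*k}(x)=k\int_0^xyg(y)\,g^{*(k-1)}(x-y)\dd y .
\]
The integral is the convolution of a bounded function with a density. So each $g^{*k}$ is continuous on $(0,\infty)$, and $g^{*k}(x)\le Ck/x$. It follows that $u=\sum_{k\ge1}a^kg^{*k}$ is positive and continuous. For each $x>0$, the law $Q_x(k)=a^kg^{*k}(x)/u(x)$ on the positive integers has all moments. Its mean is continuous in $x$, and since $u*u=\sum_k(k-1)a^kg^{*k}$, it equals
\begin{equation}\label{eq:mu}
\mu(x)=1+\frac{(u*u)(x)}{u(x)} .
\end{equation}
The density of \eqref{eq:law} is
\[
f_d(x_1,\dots,x_d)=t^{d+1}\,\E[v_K]\prod_{i=1}^du(x_i),
\]
where $K$ is a sum of independent variables with laws $Q_{x_1},\dots,Q_{x_d}$. It is positive, and continuous by locally uniform convergence. By the factorisation criterion, $f_d^\circ/f_d$ is almost everywhere a function of $\sum_ix_i$. By Fubini's theorem and continuity, it is constant on every set $\{\sum_ix_i=D\}$.

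\paragraph{Two long traces with the same NetFlow.} Fix $x,y>0$, and let $z=(x+y)/2$ and $d=2l$. Consider the points $(x,y,\dots,x,y)$ and $(z,\dots,z)$. As $l\to\infty$, the variable $K/d$ converges in probability to $\{\mu(x)+\mu(y)\}/2$ at the first point, and to $\mu(z)$ at the second. It is at least one, and each of its moments is bounded in $l$ by Jensen's inequality. Hence $v_K/d^\gamma$ is uniformly integrable, and
\[
\frac{f_{2l}(x,y,\dots,x,y)}{f_{2l}(z,\dots,z)}\sim\left\{\frac{u(x)u(y)}{u(z)^2}\right\}^l\left\{\frac{\mu(x)+\mu(y)}{2\mu(z)}\right\}^\gamma .
\]
The left side is the same for $g$ and $g^\circ$. Comparing first the exponential rates and then the constants, and using $\gamma\ne0$, gives
\begin{equation}\label{eq:two}
\frac{u^\circ(x)u^\circ(y)}{u^\circ(z)^2}=\frac{u(x)u(y)}{u(z)^2},\qquad
\frac{\mu^\circ(x)+\mu^\circ(y)}{\mu^\circ(z)}=\frac{\mu(x)+\mu(y)}{\mu(z)} .
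\end{equation}

\paragraph{Solving the functional equations.} By the first equation, the continuous function $\log(u^\circ/u)$ is midpoint affine. So $u^\circ(x)=Ae^{\theta x}u(x)$ for some $A>0$ and real $\theta$. If $A=1$, then $\int u^\circ=\int u=a/(1-a)$ forces $\theta=0$. But $u$ has Laplace transform $U=a\phi/(1-a\phi)$, which determines $g$, so this contradicts $g\ne g^\circ$. Thus $A\ne1$.

By \eqref{eq:mu}, $\mu^\circ=A\mu+1-A$. The second equation in \eqref{eq:two} becomes
\[
(1-A)\{\mu(x)+\mu(y)-2\mu(z)\}=0 .
\]
Hence $\mu$ is affine, and $u*u=(c_1+c_2x)u$ for constants $c_1,c_2$. These are nonnegative and not both zero, since $u*u>0$. Taking Laplace transforms gives $U^2=c_1U-c_2U'$. As $U'\le0$, we have $U\ge c_1$, and letting $s\to\infty$ shows that $c_1=0$. Therefore $(1/U)'=1/c_2$, so $1/\phi=a(1+1/U)$ is affine in $s$ with positive slope. Since $\phi(0)=1$, the density $g$ is Exponential. \qed

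\end{document}
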